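# ON OPTIMAL DESIGNS AND THE EXACT MINIMAX RISK FOR MIXING DENSITIES IN DISCRETE EXPONENTIAL FAMILY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Units carry iid parameters with an unknown density $g$ and yield counts from a known discrete exponential family. With one count per unit, minimax rates for smooth $g$ are at best logarithmic. We allow $n$ counts to be allocated to the units by an arbitrary sequential rule, and find the asymptotic minimax integrated squared error for $g^{(m)}$, constant included. Here $m\ge-1$, and $g^{(-1)}$ is the distribution function. We assume that $g$ is supported in a known compact interval interior to the parameter space and lies in a Sobolev ball of order $\alpha>\max(m,1/2)$. The risk is of order $n^{-2(\alpha-m)/(2\alpha+3)}$. A design with three rounds attains the exact constant without knowledge of $\alpha$ or of the ball. Nonsequential designs are locally inefficient unless the Fisher information is constant. The limiting optimal design has one level of measurement precision for derivatives, but infinitely many for the density and the distribution function.

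*Key words and phrases.* Mixing density, sequential design, Pinsker constant, adaptive estimation, kernel estimator.

## 1. Introduction

Consider a known family
$$f(x\mid\theta)=C(\theta)q(x)\theta^x,\qquad x=0,1,\dots,\quad 0<\theta<\theta^*, \tag{1}$$
with $q(x)>0$ for at least two values of $x$. Its Fisher information is $\sigma^{-2}(\theta)$, where $\sigma(\theta)=\theta/\sqrt{\operatorname{Var}_\theta X}$. Units $i=1,2,\dots$ have unobserved iid parameters $\theta_i$ with density $g$. Given the parameters, unit $i$ yields independent counts from $f(\cdot\mid\theta_i)$.

Zhang (1995) showed that with one count per unit no family (1) permits more than a logarithmic rate for a smooth $g$. In many applications, however, the statistician decides how long to observe each unit. We ask how accurately $g$ can be estimated from $n$ counts, and how the counts should be collected.

A *design* takes at most $n$ counts. It chooses the unit for each count, new or old, from the earlier data and independent randomization. It is *nonsequential* if the numbers of counts are chosen before any data are seen.

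Fix a compact interval $\Theta\subset(0,\theta^*)$ and an integer $m\ge-1$. Put $\|h\|_\beta^2=(2\pi)^{-1}\int|\omega|^{2\beta}|h^*(\omega)|^2d\omega$, where $h^*(\omega)=\int e^{i\omega\theta}h(\theta)d\theta$. For $\alpha>\max(m,1/2)$, let $\mathcal G_\alpha$ be the set of densities supported in $\Theta$ with $\|g\|_\alpha<\infty$. These densities are continuous. For $g_0\in\mathcal G_\alpha$ and $Q,\delta>0$, define
$$\mathcal G(g_0,Q,\delta)=\{g\in\mathcal G_\alpha:\ \|g-g_0\|_\alpha^2\le Q,\ \sup|g-g_0|\le\delta\}.$$
The minimax risk over a class $\mathcal G$ is
$$r_n(\mathcal G)=\inf\ \sup_{g\in\mathcal G}E_g\int(\hat g^{(m)}-g^{(m)})^2d\theta,$$
with the infimum taken over all designs and estimators.

Set $\gamma=\alpha-m$, $p=2m+3$ and $\lambda(z)=(1-|z|^\gamma)_+$. With $\xi$ ranging over probability measures on $(0,\infty)$, let
$$J_\xi(z)=\int se^{-sz^2}\xi(ds),\qquad V=V_\gamma=\inf_\xi\int_0^1\frac{z^{2m}\lambda^2(z)}{J_\xi(z)}\,dz. \tag{2}$$
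For $v>0$ define
$$R_n(Q,v)=\min_{W>0}\Big\{\frac{Q}{W^{2\gamma}}+\frac{VvW^p}{\pi n}\Big\}=(2\alpha+3)\Big(\frac Qp\Big)^{\frac p{2\alpha+3}}\Big(\frac{Vv}{2\pi\gamma n}\Big)^{\frac{2\gamma}{2\alpha+3}}. \tag{3}$$
The minimum occurs at
$$W_n=\{2\pi\gamma nQ/(pVv)\}^{1/(2\alpha+3)}. \tag{4}$$
Our main result is that, for every $g_0\in\mathcal G_\alpha$ and $Q>0$,
$$\frac{r_n(\mathcal G(g_0,Q,\delta))}{R_n(Q,S^2(g_0))}\to1\quad\text{as }n\to\infty\text{ and then }\delta\to0,\qquad S(g)=\int\sigma g\,d\theta. \tag{5}$$
Thus the family enters only through the number $S(g_0)$.

In Section 2 we study the design problem (2). In Section 3 we construct the design and its kernel estimator. The design screens each unit briefly, retains it with probability proportional to $1/\sigma(\theta_i)$, and measures a retained unit to variance $s/W_n^2$. The measure $\xi$ gives the share of the budget spent on each level $s$. Section 4 proves the lower bound in (5), and shows that nonsequential designs need asymptotically at least $\int\sigma^2g_0/S^2(g_0)$ times as many counts. In Section 5 we attain (5) without knowing $\alpha$, $Q$ or $g_0$, and deduce the exact risk over an entire Sobolev ball.

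The problem with one count per unit was studied further by Loh and Zhang (1996), Hengartner (1997) and Roueff and Rydén (2005). Lee and Kennedy (2026) found pointwise rates for prescribed numbers of binomial trials, from which the exponent in (3) can be anticipated. Fathallah (2026) found integrated rates for prescribed Poisson exposures. Allocation under a budget was considered by Zhang, Ntranos and Tse (2020) for sequencing experiments, and in *Replication counts* (2027) for mixing laws without smoothness. Giles and Haji-Ali (2019), Lee and Valiant (2021) and Wang et al. (2022) studied sequential allocation for single functionals. These papers do not give the exact risk or an asymptotically efficient design for the density.

The filter $\lambda$ is due to Pinsker (1980); see Efroimovich and Pinsker (1982) for directly observed densities and Golubev (1991) for local lower bounds. The closest precedent for combining Pinsker's constant with an allocation of Neyman's type is Efromovich (2008), in regression. There the design selects the observation points. Here it also selects the operator through which $g$ is seen.

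Throughout, $M$ denotes constants depending only on $f$, $\Theta$ and $m$. Terms $O(\cdot)$ and $o(\cdot)$, and positive constants $c_0$, may depend also on other quantities held fixed. We fix compact intervals $\Theta\subset\Theta_1\subset\Theta_2\subset(0,\theta^*)$, each interior to the next. The maximum likelihood estimate (MLE) for a unit is always taken over $\Theta_2$, and $\sigma_-,\sigma_+$ are the extreme values of $\sigma$ there.

## 2. The optimal levels of precision

In this section and the next, $\gamma$ is any positive number.

**THEOREM 1.** *We have $0<V<\infty$. The infimum in (2) is attained by a unique $\xi$, which has finitely many support points in each bounded interval. With $J=J_\xi$,*
$$\Phi(s):=\int_0^1\frac{z^{2m}\lambda^2(z)}{J^2(z)}\,se^{-sz^2}dz\le V\qquad(s>0), \tag{6}$$
$$\int_0^1\frac{z^{2m}\lambda(z)\{1-\lambda(z)\}}{J(z)}\,dz=\frac{pV}{2\gamma}. \tag{7}$$
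*If $m\in\{-1,0\}$, the support of $\xi$ is infinite. If $m\ge1$, it is a single point, and*
$$V=\min_{s>0}\frac1s\int_0^1z^{2m}(1-z^\gamma)^2e^{sz^2}dz. \tag{8}$$

**REMARK.** Inequality (6) is an equivalence condition in the sense of Kiefer and Wolfowitz (1960). In Section 4 it bounds what any sequential rule can gain from a count. For $m=1$ and $\alpha=2$, (8) gives $s\approx2.53$ and $V\approx0.031$.

**PROOF OF THEOREM 1.** Since $J_\xi(z)\le z^{-2}$, we have $V>0$. The density $s^{-5/4}/4$ on $(1,\infty)$ gives $J_\xi(z)\ge c_0z^{-3/2}$ on $(0,1]$, so $V<\infty$.

For $z>0$, the function $se^{-sz^2}$ is continuous on $[0,\infty]$ and vanishes at both ends. Weak compactness and Fatou's lemma give a minimizer on $[0,\infty]$. It has no mass at the ends, since removing that mass and renormalizing would improve it. Strict convexity determines $J$ on $(0,1)$, and the uniqueness theorem for Laplace transforms determines $\xi$.

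As $J\ge J(1)>0$ on $(0,1]$, we may differentiate the criterion along the segment from $\xi$ to the point mass at $s$. This gives (6). Since $\int\Phi\,d\xi=V$, equality holds on the support of $\xi$. The function $\Phi$ is entire and $\Phi(0)=0$, so the support has no finite accumulation point. If the support is finite, then $J$ is bounded. For $m\le0$ this gives $\Phi(s)\ge c_0\sqrt s$ for large $s$, contradicting (6).

For $w>0$, the function $w^2J(wz)$ is again of the form $J_{\xi'}$. Hence
$$\int_0^\infty z^{2m}\lambda^2(z/w)J^{-1}(z)\,dz\ge w^pV,$$
with equality at $w=1$. Equating derivatives there gives (7).

Now let $m\ge1$. Let $s_0$ attain the minimum in (8), and call that minimum $V_0$. Let $Y$ have density proportional to
$$y^{m-1/2}e^y\{1-(y/s_0)^{\gamma/2}\}^2,\qquad0<y<s_0.$$
The stationarity condition for $s_0$ is $EY=1$. With $\zeta=(\gamma/2)/\{(s_0/y)^{\gamma/2}-1\}>0$, the second derivative of the log density is
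$$y^{-2}\{-(m-\tfrac12)+2(1-\gamma/2)\zeta-2\zeta^2\}\le y^{-2}(1-m)\le0.$$
Thus the density exceeds $e^{-y}$ exactly on an interval.

We use the crossing argument of Karlin and Novikoff (1963). Subtract from a convex function its chord through the endpoints of that interval. Since the two densities have equal mass and mean, the function has no larger expectation under $Y$ than under the standard exponential law. In particular $Ee^{(1-r)Y}\le1/r$ for $r>0$.

With $r=s/s_0$, this is (6) for $J_0(z)=s_0e^{-s_0z^2}$ and $V_0$. The inequality $1/J_\xi\ge2/J_0-J_\xi/J_0^2$ now gives $V\ge V_0$, which proves (8). $\square$

## 3. Kernel estimators

Let $H=L^2(|\omega|^{2m}d\omega/2\pi)$, with norm $\|\cdot\|$, and put
$$e_\theta(\omega)=e^{i\omega\theta}-1\{|\omega|\le1\},\qquad T(g)=\int e_\theta\,g(\theta)d\theta.$$
The known subtracted term makes $T(g)$ an element of $H$ when $m=-1$. By Plancherel's identity, estimating $g^{(m)}$ in $L^2$ is equivalent to estimating $T(g)$ in $H$.

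Fix $0<\eta<1/4$ and $0<\varepsilon<1$. For a cutoff $W$, define the filter
$$\Lambda(\omega)=1\quad(|\omega|\le\varepsilon W),\qquad\Lambda(\omega)=\lambda(\omega/W)\quad(|\omega|>\varepsilon W). \tag{9}$$
Let $\xi_1$ be the restriction of the optimal $\xi$ to a bounded interval, so large that $J_1(z)=\int se^{-sz^2}\xi_1(ds)$ satisfies
$$\int_\varepsilon^1z^{2m}\lambda^2/J_1\,dz\le(1+\eta)V.$$
The support of $\xi_1$ is finite. Treat each unit as follows.

1. Take $\lceil W\rceil$ counts and compute their MLE $\tilde\theta$. Retain the unit with probability $\sigma_-/\sigma(\tilde\theta)$. If it is discarded, put $Z=0$.
2. If it is retained, draw $s$ with probability $s\xi_1(\{s\})/J_1(0)$. Take $\lceil W^2\sigma^2(\tilde\theta)/s\rceil$ fresh counts and compute their MLE $\hat\theta$. With $z=|\omega|/W$, put
$$Z(\omega)=\frac{\sigma(\tilde\theta)}{\sigma_-}\,\frac{J_1(0)\lambda(z)e^{-sz^2/2}}{J_1(z)}\,e^{i\omega\hat\theta}\,1\{\varepsilon<z\le1\}. \tag{10}$$

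An average of the $Z$'s is the Fourier transform of a weighted kernel estimator with bandwidth $1/W$. As in Zhang (1995), the kernels have compactly supported transforms. Formula (10) treats the error of $\hat\theta$ as normal. We shall correct the resulting bias, and supply the low frequencies, with a small part of the budget.

**THEOREM 2.** *For each $\gamma>0$ and $0<\eta<1/4$ there are $\varepsilon$ and $W_0$ with the following property. If $W_0\le W\le n^{1/3}$ and $\sigma_-\le\bar S\le2\sigma_+$, there are a design with two rounds and an estimator $\hat T$ such that*
$$E_g\|\hat T-T(g)\|^2\le(1+M\eta)\Big\{\|(1-\Lambda)T(g)\|^2+\frac{V\bar S^2W^p}{\pi n}\Big\} \tag{11}$$
*for every density $g$ on $\Theta$ with $T(g)\in H$ and $S(g)\le\bar S$.*

The correction uses antithetic multilevel sampling, as in Bujok, Hambly and Reisinger (2015). Write $B_w=\{\omega:w/2<|\omega|\le w\}$.

**LEMMA 1.** *Let $w\ge1$, and let $\Psi:\Theta_1\to H$ be twice continuously differentiable with $\|\Psi^{(j)}\|\le bw^j$ for $j=0,1,2$. For each $N>0$ there is an estimator $U$, based on at most $N$ nonsequential counts, such that for every density $g$ on $\Theta$,*
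$$E_g\Big\|U-\int\Psi g\Big\|^2\le\frac{Mb^2w^2}N,\qquad\Big\|E_gU-\int\Psi g\Big\|\le Mb\Big(\frac{w^2}N\Big)^{2/3}. \tag{12}$$
*If $w\ge2$ and $\Psi(\theta)=1_{B_w}e_\theta$, one can take $b=Mw^{m+1/2}$, and then also*
$$\operatorname{Var}_g\langle U,h\rangle\le M(1+\sup g)\,w^{p-1/2}\|h\|^2/N,\qquad h\in H. \tag{13}$$

The proof of the lemma follows that of the theorem.

**PROOF OF THEOREM 2.** All limits are taken as $W\to\infty$, uniformly in $n$, $\bar S$ and $g$. Write $\nu=V\bar S^2W^p/(\pi n)$.

*Step 1. Variance and cost.* Let $t$ be the number of counts spent on one unit. Since $\tilde\theta$ is uniformly consistent,
$$E_g\|Z\|^2\le(1+\eta+o(1))\frac{\bar SJ_1(0)}{\sigma_-}\frac{VW^{2m+1}}\pi,\qquad E_gt\le(1+o(1))\frac{\sigma_-\bar SW^2}{J_1(0)}.$$
Let $\bar Z$ be the average over $\lfloor(1-3\eta)nJ_1(0)/(\sigma_-\bar SW^2)\rfloor$ units. For large $W$,
$$E_g\|\bar Z-E_gZ\|^2\le(1+M\eta)\nu. \tag{14}$$
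The screening round costs $O(n/W)$ counts and determines the total cost. If that total exceeds $(1-2\eta)n$, omit the second round and replace $\bar Z$ by zero. Since $t=O(W^2)$, Hoeffding's inequality bounds the probability of this event by $\exp(-c_0n/W^2)$. Since $\|Z\|=O(W^{m+1/2})$, the replacement changes $\bar Z$ by $o(\nu)$ in mean square.

*Step 2. The bias of the normal approximation.* Put
$$\Psi(\theta)=1\{|\omega|>\varepsilon W\}\Lambda e_\theta-E_\theta Z.$$
Given $s$ and retention, $W(\hat\theta-\theta)$ tends in law to $N(0,s)$, uniformly on $\Theta_1$. The first factor in (10) cancels the retention probability. Hence $E_\theta Z(\omega)=\lambda(z)e^{i\omega\theta}+o(1)$ uniformly for $\varepsilon<z\le1$, and
$$\sup_{\Theta_1}\|\Psi\|=o(W^{m+1/2}).$$

Apart from randomization, $Z$ is a function of a fixed number $O(W^2)$ of counts. Their likelihood $L$ satisfies $E_\theta|L'''/L|=O(W^3)$. Differentiation under the expectation gives $\sup\|\Psi'''\|=O(W^{m+7/2})$. The Landau–Kolmogorov inequality on an interval then yields
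$$\sup\|\Psi^{(j)}\|=o(W^{m+1/2+j}),\qquad j\le2.$$
By Lemma 1 with $w=W$ and $N=\eta n$, we can estimate $\int\Psi g$ with mean squared error $o(\nu)$.

*Step 3. Low frequencies.* Put $w_j=2^{-j}\varepsilon W$, and choose $j_0$ with $1\le w_{j_0}<2$. Split $\{|\omega|\le\varepsilon W\}$ into the bands $B_{w_j}$, $j<j_0$, and $\{|\omega|\le w_{j_0}\}$. Apply Lemma 1 to the restriction of $e_\theta$ to the $j$th piece, with $b=Mw_j^{m+1/2}$ and $N=\eta n2^{-j/2}/4$.

This uses at most $\eta n$ counts. Since $p\ge1$, the root mean squared errors are bounded by a geometric series, and the total mean squared error is at most $M(\varepsilon W)^p/(\eta n)$. As $M$ is free of $\varepsilon$, we may fix $\varepsilon$ at the outset so that this is at most $\eta^2\nu$.

Let $\hat T$ be the sum of the estimators in the three steps. Then $\hat T-T(g)$ equals $(\bar Z-E_gZ)-(1-\Lambda)T(g)$ plus a term of root mean square at most $(\eta+o(1))\sqrt\nu$. Now (11) follows from (14) and the triangle inequality. $\square$

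**PROOF OF LEMMA 1.** Let $\mu(\theta)=E_\theta X$. Choose a smooth $\kappa:\mathbb R\to\Theta_1$ with bounded derivatives and $\kappa(\mu(\theta))=\theta$ on $\Theta$. Then $F=\Psi\circ\kappa$ satisfies $\|F\|\le b$ and $\|F''\|\le Mbw^2$.

A unit at level $j\ge0$ receives $t_j=2^j\lceil w^2\rceil$ counts. Let $\Delta_0$ be $F$ evaluated at the sample mean. For $j\ge1$, let $Y,Y'$ be the means of the two halves of the sample, and put
$$\Delta_j=F\big(\tfrac12(Y+Y')\big)-\tfrac12\{F(Y)+F(Y')\}.$$
Then $\|\Delta_j\|\le Mbw^2(Y-Y')^2$ for $j\ge1$, so $E_g\|\Delta_j\|^2\le Mb^24^{-j}$ for all $j$.

Use $N_j=\lfloor N2^{-j/2}/(4t_j)\rfloor$ units at level $j$, for a total of at most $N$ counts. If $N_0=0$, take $U=0$, and all assertions are immediate. Otherwise let $j_1$ be the last level with $N_j\ge1$, and let $U$ be the sum over $j\le j_1$ of the averages of the $\Delta_j$. Its variance is at most
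$$\sum_jMb^24^{-j}/N_j\le Mb^2w^2/N.$$
Its expectation telescopes to that of $F$ at a mean of $t_{j_1}$ counts. By Taylor's formula the bias is at most $Mb2^{-j_1}\le Mb(w^2/N)^{2/3}$. This proves (12).

For (13), take $\|h\|=1$ and put $\phi(y)=\langle1_{B_w}e_y,h\rangle$ for real $y$. Plancherel's identity gives $\int|\phi^{(k)}|^2\le Mw^{2m+2k}$ for $k\le3$. Define
$$\phi^\sharp(\theta)=\max_{k\le2}\ \sup_{|y-\theta|\le w^{-1/2}}w^{-k}|\phi^{(k)}(y)|.$$
Bound $|\phi^{(k)}(y)|^2$ by $|\phi^{(k)}(\theta)|^2$ plus the integral of $2|\phi^{(k)}\phi^{(k+1)}|$ over the window. This gives $\int(\phi^\sharp)^2\le Mw^{2m+1/2}$.

When the sample means used in $\Delta_j$ lie within a small fixed multiple of $w^{-1/2}$ of $\mu(\theta)$, the bounds on $\|\Delta_j\|$ hold for $|\langle\Delta_j,h\rangle|$ with $b$ replaced by $\phi^\sharp(\theta)$. The complementary event has probability at most $M/w$, by Chebyshev's inequality. Applying the Cauchy–Schwarz inequality on that event, we obtain
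$$E_g|\langle\Delta_j,h\rangle|^2\le M4^{-j}\{w^{2m+1/2}\sup g+b^2w^{-1/2}\}.$$
Summation over the levels gives (13). $\square$

## 4. Lower bounds over all designs

**THEOREM 3.** *Let $\alpha>\max(m,1/2)$, $g_0\in\mathcal G_\alpha$ and $Q,\delta>0$. With $v=S^2(g_0)$,*
$$\liminf_{n\to\infty}\ r_n(\mathcal G(g_0,Q,\delta))/R_n(Q,v)\ge1.$$
*If only nonsequential designs are allowed, the same holds with $v=\int\sigma^2g_0$.*

**REMARK.** Since $\sigma$ is analytic, the second value of $v$ exceeds the first unless $\sigma$ is constant. For the Poisson family their ratio is $E\theta/(E\sqrt\theta)^2$. For the Poisson family in the square-root parametrization of Zhang (1995, Section 4), $\sigma$ is constant, and the screening in Section 3 can be omitted.

We treat both assertions together. Put $a=S(g_0)\sigma$ in the first case and $a=\sigma^2$ in the second, so that $v=\int ag_0$. Let $W=W_n$ be given by (4).

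Fix a small $\eta>0$. Choose $\ell>0$ and finitely many disjoint closed intervals $A_j\subset\{g_0>0\}$ of length $(1+\eta)\ell$. Let $g_j,\sigma_j,a_j$, $j\ge1$, be the minima of $g_0,\sigma,a$ on $A_j$. By convergence of lower Riemann sums, we can arrange that
$$(1-2\eta)v\le v':=\ell\sum_jg_ja_j\le v/(1+\eta). \tag{15}$$
Take smooth $\chi_j\ge0$ supported in $A_j$, with $\sum_{k\in\mathbb Z}\chi_j^2(\theta+k\ell)=1$. The functions
$$\sqrt{2/\ell}\,\chi_j(\theta)\cos\omega\theta,\quad\sqrt{2/\ell}\,\chi_j(\theta)\sin\omega\theta,\qquad\omega\in(2\pi/\ell)\mathbb Z\cap[\eta W,(1-\eta)W],$$
are orthonormal. Denote them by $\psi_\iota$. In a term indexed by $\iota$, the symbols $j$, $\omega$, $z=\omega/W$ and $\lambda=\lambda(z)$ refer to that index. Define
$$g_c=g_0+\sum_\iota c_\iota\frac{\psi_\iota'}\omega,\qquad I_\iota^0=\frac{nJ(z)}{W^2g_ja_j},\qquad\tau_\iota^2=\frac\lambda{(1-\lambda)I_\iota^0}. \tag{16}$$

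Our prior makes the $c_\iota/\tau_\iota$ iid with a smooth, symmetric, compactly supported density having Fisher information one and variance at most $1+\eta/2$. A smoothly truncated and rescaled normal density will do. There are $O(W)$ coefficients, each $O(W^{-\alpha-1/2})$. Hence $g_c\to g_0$ uniformly over the support of the prior, and every such $g_c$ is a density for large $n$.

For a unit with $t\ge1$ counts, likelihood $L$ and MLE $\hat\theta$, put
$$D_\iota=\int L\,\frac{\psi_\iota'}\omega\,d\theta\Big/\int Lg_c\,d\theta.$$
The next bound holds for every possible sample. It is therefore unaffected by the stopping rule.

**LEMMA 2.** *If $\iota,\iota'$ index the cosine and sine for $(j,\omega)$, then*
$$\tfrac12(D_\iota^2+D_{\iota'}^2)\le\frac{1\{\hat\theta\in A_j,\ t\ge W\}}{\ell g_j^2}\,e^{-\omega^2\sigma_j^2/t}+o(1)\frac t{W^2}, \tag{17}$$
*uniformly in $t$, the counts, $(j,\omega)$ and $c$ in the support of the prior.*

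This lemma is proved at the end of the section.

**PROOF OF THEOREM 3.** *Step 1. Reduction to the coefficients.* Let $F=\sum c_\iota\psi_\iota/\omega$. For each integer $\beta\ge0$, Leibniz's rule and orthonormality give
$$\|F\|_\beta^2=(1+O(1/W))\sum\omega^{2\beta-2}c_\iota^2,$$
uniformly over all coefficient vectors. Indeed, terms in which $\chi_j$ is differentiated lose a factor $W$, and are bounded by Parseval's identity over a period. Interpolation of weighted $L^2$ spaces [Stein and Weiss (1958)] extends the upper bound to real $\beta\ge0$. Thus
$$\|g_c-g_{c'}\|_m^2=(1+o(1))\sum\omega^{2m}(c_\iota-c_\iota')^2,\qquad\|g_c-g_0\|_\alpha^2\le(1+o(1))\sum\omega^{2\alpha}c_\iota^2. \tag{18}$$

For each $j$ there are asymptotically $\ell W/\pi$ indices per unit length of $z$. By (7), (4) and (15),
$$E\sum\omega^{2\alpha}c_\iota^2\le\Big(1+\frac\eta2+o(1)\Big)\frac{v'W^{2\alpha+3}}{\pi n}\frac{pV}{2\gamma}\le\frac{1+\eta/2+o(1)}{1+\eta}\,Q.$$
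The summands are independent and $O(1/W)$. By Hoeffding's inequality, $g_c\in\mathcal G(g_0,Q,\delta)$ except with prior probability $O(e^{-c_0W})$.

Fix a design and an estimator. Project the estimator onto the compact convex set of all $g_c^{(m)}$ with $c$ in the support of the prior. For these $g_c$, the loss does not increase and becomes bounded. The maximum risk is therefore at least
$$(1+o(1))\sum\omega^{2m}E(\hat c_\iota-c_\iota)^2-O(e^{-c_0W}), \tag{19}$$
where $E$ now includes the prior.

*Step 2. Information in a sequential design.* Up to factors free of $c$, the likelihood of the whole record is $\prod_i\int L_ig_c$, where $L_i$ is the likelihood of the $t_i$ counts taken from unit $i$. The score for $c_\iota$ is thus $\sum_iD_{i\iota}$.

Given $c$, the term $D_{i\iota}$ is the conditional expectation of the bounded, centered variable $\psi_\iota'(\theta_i)/\{\omega g_c(\theta_i)\}$. As the counts arrive, these conditional expectations form martingales starting at zero. At each step only the martingale of the sampled unit moves, so they are orthogonal. The Fisher information for $c_\iota$, averaged over the prior, is therefore
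$$I_\iota=E\sum_iD_{i\iota}^2.$$
A related reduction to single units appears in Lee and Valiant (2021).

Following Belitser and Levit (1995), we use the van Trees inequality [Gill and Levit (1995)], which here states that $E(\hat c_\iota-c_\iota)^2\ge(I_\iota+\tau_\iota^{-2})^{-1}$. This bound is convex in $I_\iota$, and its tangent at $I_\iota^0$ gives
$$E(\hat c_\iota-c_\iota)^2\ge\frac{\lambda+\lambda^2}{I_\iota^0}-\frac{\lambda^2I_\iota}{(I_\iota^0)^2}. \tag{20}$$

*Step 3. Summation.* The first term contributes
$$\sum\omega^{2m}\frac{\lambda+\lambda^2}{I_\iota^0}=(1+o(1))\frac{v'W^p}{\pi n}\int_\eta^{1-\eta}\frac{z^{2m}(\lambda+\lambda^2)}{J}\,dz. \tag{21}$$
By (7), the integral tends to $2V+pV/(2\gamma)$ as $\eta\to0$.

The functions $se^{-sz^2}$, $s>0$, are uniformly bounded and equicontinuous on $[\eta,1]$. So (6) gives, uniformly in $s$, for the sum over the indices belonging to one $A_j$,
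$$\sum\frac{z^{2m}\lambda^2}{J^2(z)}e^{-sz^2}\le\frac{\ell W}\pi\,\frac{V+o(1)}s.$$
Apply this with $s=W^2\sigma_j^2/t_i$, and use Lemma 2 and $\sum t_i\le n$. We obtain
$$\sum\omega^{2m}\frac{\lambda^2I_\iota}{(I_\iota^0)^2}\le\frac{VW^p}{\pi n^2}\,E\sum_{i,j}t_i\frac{a_j^2}{\sigma_j^2}1\{\hat\theta_i\in A_j,\ t_i\ge W\}+o\Big(\frac{W^p}n\Big). \tag{22}$$

The expectation in (22) is at most $n(v+o(1))$. In the first case this holds because $a_j^2/\sigma_j^2=v$ and the $A_j$ are disjoint. In the second case $a_j^2/\sigma_j^2\le\sigma^2(\hat\theta_i)$ when $\hat\theta_i\in A_j$. For a nonsequential design, $E\{\sigma^2(\hat\theta_i)\mid t_i\}=v+o(1)$ uniformly for $t_i\ge W$.

All the bounds are uniform over the designs considered. Combine (19)–(22), and let $n\to\infty$ and then $\eta\to0$. The resulting lower bound is
$$\frac{vW^p}{\pi n}\Big(V+\frac{pV}{2\gamma}\Big)=R_n(Q,v).\qquad\square$$

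**PROOF OF LEMMA 2.** The left side of (17) is $|D|^2/\ell$, where
$$D=\int(i\chi_j+\chi_j'/\omega)\,e^{i\omega\theta}L\,d\theta\Big/\int Lg_c\,d\theta.$$
Since $g_c$ is bounded below on a fixed neighborhood of $A_j$, we have $D=O(1)$.

Put $l(u)=\log L(e^u)$. Then $-l''(u)=t\operatorname{Var}_{e^u}X$ lies between two positive multiples of $t$ on $\log\Theta_2$. Two integrations by parts bound the numerator of $D$ by
$$O(W^{-2})\int_{\log A_j}\{t+l'(u)^2\}e^{l(u)}du.$$
For a small fixed $h_0$ and $h=h_0/\sqrt t$, Taylor's formula gives $l(u\pm h)\ge l(u)\pm hl'(u)-O(1)$. Hence
$$\{t+l'(u)^2\}e^{l(u)}\le O(t)\{e^{l(u+h)}+e^{l(u-h)}\}.$$
The integral of the right side is $O(t)\int Lg_c$. Consequently $|D|^2=O(\min\{1,t^2/W^4\})$.

If (17) failed, it would therefore fail along a sequence on which $t/W^2$ has a finite positive limit, $j$ is fixed and $\hat\theta\to\theta_\infty$. We rule out both possible positions of $\theta_\infty$.

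Suppose $\theta_\infty\notin A_j$. There is a closed interval strictly between $A_j$ and $\theta_\infty$ on which $g_0>0$. By strong concavity of $l$, the likelihood there exceeds $\sup_{A_j}L$ by a factor $e^{c_0t}$. Thus $D\to0$.

Suppose $\theta_\infty\in A_j$. Then $\hat\theta$ is eventually an interior maximizer. The ratio $L(\hat\theta+y/\sqrt t)/L(\hat\theta)$ tends to $\exp\{-y^2/(2\sigma^2(\theta_\infty))\}$, and is at most $e^{-c_0y^2}$ over $\Theta_2$. Dominated convergence gives
$$|D|^2=\frac{\chi_j^2(\hat\theta)}{g_0^2(\hat\theta)}\exp\{-\omega^2\sigma^2(\hat\theta)/t\}+o(1).$$
Since $\chi_j^2\le1_{A_j}$, (17) holds along the sequence in this case too. $\square$

## 5. The case of unknown smoothness

The cutoff $W$ determines how many counts each unit receives, so it must be chosen before most of the data exist. This can be done at no first-order cost, because the energy of $g$ in a frequency band is easier to estimate than the component of $g$ in that band.

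**THEOREM 4.** *There are designs with three rounds and estimators $\hat g_n^{(m)}$, depending only on $f$, $\Theta$, $m$ and $n$, such that for all $\alpha>\max(m,1/2)$, $g_0\in\mathcal G_\alpha$ and $Q>0$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{g\in\mathcal G(g_0,Q,\delta)}\frac{E_g\int(\hat g_n^{(m)}-g^{(m)})^2d\theta}{R_n(Q,S^2(g_0))}=1.$$
*In particular, (5) holds.*

**PROOF.** By Theorem 3, only the upper bound is needed. Fix $0<\eta<1/4$, write $T=T(g)$, and suppose that $\sup g\le1/\eta$ and $\|T\|\le1/\eta$. The *candidates* are the $O(\log n)$ filters (9) supplied by Theorem 2 for
$$\gamma\in\{\eta,2\eta,\dots\}\cap(0,1/\eta],\qquad W\in\{(1+\eta)^k:k\ge1\}\cap[n^\eta,n^{1/4}].$$

*Step 1. The pilot round.* Average $\sigma(\hat\theta)$ over $\lfloor n^{1/3}\rfloor$ units with $\lfloor n^{1/3}\rfloor$ counts each, and let $\bar S$ be $1+\eta$ times this average. By uniform consistency and Hoeffding's inequality,
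$$S(g)\le\bar S\le(1+2\eta)S(g)$$
except with probability $O(n^{-2})$. Condition on $\bar S$, and put
$$\nu(\Lambda)=V_\gamma\bar S^2W^p/(\pi n),\qquad\rho(\Lambda)=\|(1-\Lambda)T\|^2+\nu(\Lambda).$$

For each $w=2^{-k}n^{1/4}\ge n^{\eta/2}$, $k\ge0$, estimate $1_{B_w}T$ by Lemma 1, using fresh units and $N=n/\log^4n$. Let $U$ be the sum of these estimates, and let $U'$ be an independent copy. Select a candidate minimizing
$$\nu(\Lambda)-\operatorname{Re}\langle\{1-(1-\Lambda)^2\}U,U'\rangle. \tag{23}$$

*Step 2. Accuracy of the selection.* Take two candidates $\Lambda_1,\Lambda_2$, let $\bar W$ be the larger cutoff, and put $d=(1-\Lambda_1)^2-(1-\Lambda_2)^2$. For large $n$, the function $d$ vanishes outside the pilot bands with $w<2\bar W$. Let $\Xi,\Xi'$ be the restrictions of $U-T$ and $U'-T$ to those bands. By (12), (13) and independence between bands,
$$E\|\Xi\|^2=O(\bar W^p/N),\qquad E|\langle\Xi,h\rangle|^2=O(n^{-c_0})\|h\|^2\bar W^p/N.$$
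The second bound includes the bias, since $w^2/N\le n^{-1/2}\log^4n$.

The difference of the two criteria (23) equals $\rho(\Lambda_1)-\rho(\Lambda_2)$ plus
$$\operatorname{Re}\{\langle dT,\Xi'\rangle+\langle\Xi,dT\rangle+\langle d\Xi,\Xi'\rangle\}. \tag{24}$$
Put $\rho_{12}=\rho(\Lambda_1)+\rho(\Lambda_2)$. We have $|d|\le1$, $\|dT\|^2\le\rho_{12}$ and $\bar W^p/n=O(\rho_{12})$. Conditioning on $\Xi$ in the last term, we find that (24) has second moment $O(n^{-c_0}\log^8n)\rho_{12}^2$.

By Chebyshev's inequality, the absolute value of (24) is at most $\eta\rho_{12}$ for all pairs, except with probability $O(n^{-c_0/2})$. On that event the selected candidate satisfies
$$\rho(\hat\Lambda)\le\frac{1+\eta}{1-\eta}\min_\Lambda\rho(\Lambda). \tag{25}$$

Repeat the selection independently $\lceil\log^2n\rceil$ times, and keep a most frequent candidate. It is selected at least $k_n$ times, where $k_n$ is a deterministic integer of order $\log n$. It therefore violates (25) with probability at most
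$$\{O(n^{-c_0/2}\log^2n)\}^{k_n}=O(n^{-2}).$$
All the pilot counts can be taken in one round, and they number $O(n/\log n)$.

*Step 3. The final estimator.* Apply Theorem 2 to fresh units, with the remaining counts, the chosen candidate and $\bar S$. Project the result onto the ball of radius $1/\eta$ in $H$. The exceptional events then contribute $O(n^{-2})$ to the risk. Thus, for all $n$ beyond some $n(\eta)$ and all $g$ considered,
$$E_g\|\hat T-T\|^2\le(1+M\eta)\min_\Lambda\Big\{\|(1-\Lambda)T\|^2+\frac{V_\gamma S^2(g)W^p}{\pi n}\Big\}. \tag{26}$$
Enlarge $n(\eta)$ so that every candidate equals one on $|\omega|\le1/\eta$. The procedure of the theorem uses $\eta=\eta_n$, where $\eta_n\to0$ so slowly that $n\ge n(\eta_n)$ eventually.

Now fix $\alpha$, $g_0$ and $Q$, and put $\gamma=\alpha-m$. Both $\sup g$ and $\|T(g)\|$ are bounded on $\mathcal G(g_0,Q,\delta)$, so (26) applies for large $n$. Let $W_n$ be given by (4) with $v=S^2(g_0)$. Since $\alpha>1/2$, there is eventually a candidate with exponent $\gamma'\in[\gamma,\gamma+\eta_n]$ and cutoff $W\in[W_n,(1+\eta_n)W_n]$.

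For this candidate, $1-\Lambda\le|\omega/W|^\gamma1\{|\omega|>1/\eta_n\}$. Writing $g=g_0+(g-g_0)$ gives
$$\|(1-\Lambda)T\|\le W^{-\gamma}(\sqrt Q+o(1)).$$
Also $1-z^{\gamma'}\le(\gamma'/\gamma)(1-z^\gamma)$ on $[0,1]$, so $V_{\gamma'}\le(\gamma'/\gamma)^2V_\gamma$. Finally, $S(g)\le S(g_0)+M\delta$. Substitution in (26) and comparison with (3) finish the proof. $\square$

**COROLLARY 1.** *Let $\alpha>\max(m,1/2)$ and $Q>\inf\{\|g\|_\alpha^2:g\in\mathcal G_\alpha\}$. For the ball $\mathcal B=\{g\in\mathcal G_\alpha:\|g\|_\alpha^2\le Q\}$,*
$$r_n(\mathcal B)=(1+o(1))\sup_{g_0\in\mathcal B}R_n\big(Q-\|g_0\|_\alpha^2,\ S^2(g_0)\big),$$
*where $R_n(0,v)=0$. The procedure of Theorem 4 attains this risk asymptotically.*

**PROOF.** If $g\to g_0$ uniformly with $\|g\|_\alpha$ bounded, the convergence is also weak in the Sobolev space. Hence
$$\|g\|_\alpha^2-\|g_0\|_\alpha^2-\|g-g_0\|_\alpha^2\to0.$$
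For $0<Q'<Q-\|g_0\|_\alpha^2$ and small $\delta$, it follows that $\mathcal G(g_0,Q',\delta)\subset\mathcal B$. Theorem 3 gives the lower bound.

For $Q'>Q-\|g_0\|_\alpha^2$, the class $\mathcal G(g_0,Q',\delta)$ contains a neighborhood of $g_0$ in $\mathcal B$ for the supremum norm. The ball is compact in that norm, since $\alpha>1/2$ and $\Theta$ is compact. A finite cover and Theorem 4 give the upper bound. $\square$

## REFERENCES

BELITSER, E. N. and LEVIT, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

BUJOK, K., HAMBLY, B. M. and REISINGER, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.* **17** 579–604.

EFROIMOVICH, S. YU. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

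EFROMOVICH, S. (2008). Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* **35** 266–285.

FATHALLAH, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

GILES, M. B. and HAJI-ALI, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7** 497–525.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.* **36** 152–157.

HENGARTNER, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917–928.

KARLIN, S. and NOVIKOFF, A. (1963). Generalized convex inequalities. *Pacific J. Math.* **13** 1251–1279.

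KIEFER, J. and WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

LEE, J. and KENNEDY, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

LEE, J. C. H. and VALIANT, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM–SIAM Symp. Discrete Algorithms.* arXiv:1904.09228.

LOH, W.-L. and ZHANG, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** 561–578.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

*Replication counts for estimating a distribution of means* (2027). Preprint, arXiv:2612.50815.

ROUEFF, F. and RYDÉN, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066–2108.

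STEIN, E. M. and WEISS, G. (1958). Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.* **87** 159–172.

WANG, Y., BAHARAV, T. Z., HAN, Y., JIAO, J. and TSE, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

ZHANG, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929–945.

ZHANG, M. J., NTRANOS, V. and TSE, D. (2020). Determining sequencing depth in a single-cell RNA-seq experiment. *Nature Communications* **11** 774.
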